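# Worst-Case Coverage of Jackknife+ Rescaled Scores with Mutual-Information Kernel Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Deutschmann, Rigotti and Rodríguez Martínez rescale conformal scores by a Nadaraya–Watson estimate whose bandwidth can be tuned in each Jackknife+ fold by minimizing an estimated mutual information. They prove marginal coverage $1-2\alpha$, and expect that a calibration-conditional (PAC) guarantee also holds. We determine the asymptotic limits of both statements for the tuned method, with i.i.d. data, $\alpha<1/2$, any fixed grid of $M\ge2$ Gaussian bandwidths, and the Kraskov–Stögbauer–Grassberger estimator. The factor two cannot be lowered, and the smallest miscoverage level guaranteed with probability tending to one is exactly $\min(1,M\alpha)$.

Both lower bounds hold for distributions that do not depend on the calibration size, with a scalar input taking finitely many values. If the distribution may depend on the calibration size and $M\ge1/\alpha$, coverage can be arbitrarily close to zero with asymptotic probability at least $1/\lceil1/\alpha\rceil$. The matching upper bound holds for every selection rule. It implies that tuning once, on the whole calibration set, is asymptotically valid at level $\alpha$.

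## 1 Introduction

Conformal prediction [1] equips a fitted model with prediction intervals whose coverage is guaranteed for every data distribution. The basic guarantee is an average over calibration sets. A deployed system is calibrated only once, so one also wants coverage to hold for most calibration sets, which is called a PAC guarantee. Split conformal prediction has this property [2]. The Jackknife+ [3] uses data more economically, but it guarantees only $1-2\alpha$ on average and has no PAC guarantee in general [4].

The proofs of these two limitations use learning algorithms written for the purpose, so one may hope that practical methods do better. Deutschmann, Rigotti and Rodríguez Martínez [5] express this hope for their rescaled scores. They apply the Jackknife+ only to a kernel average of residuals, observe coverage near $1-\alpha$, and consider it likely that so simple a learner avoids the impossibility result of [4].

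Their method also offers a tuning step, in which each fold picks the bandwidth that makes the scores look most independent of the inputs. We show that this step is enough to produce both failures. The nearest-neighbour estimate of mutual information depends on how the scores of different inputs interleave. With $N$ calibration points, neighbouring scores are a distance of order $1/N$ apart, and deleting one point moves them by the same order. One deletion can therefore renew the noise of the estimator, so that the bandwidth chosen by a fold depends on the point it left out, however large $N$ is.

### 1.1 Contributions

For the tuned method of Section 1.3, as $N\to\infty$:

- We construct fixed distributions whose marginal miscoverage is arbitrarily close to $2\alpha$.
- We construct fixed distributions whose calibration-conditional miscoverage is arbitrarily close to $\min(1,M\alpha)$ with probability bounded away from zero.
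- With $N$-dependent distributions and $M\ge1/\alpha$, we obtain almost total failure with probability $1/\lceil1/\alpha\rceil-o(1)$. This persists if the mutual information is computed exactly.
- We prove a matching upper bound, which can be read off the bandwidths that the folds selected.

### 1.2 Related Work

**Worst cases of the Jackknife+.** Barber et al. [3, Theorem 2] construct an algorithm and a distribution with coverage $1-2\alpha+o(1)$. Bian and Barber [4, Theorem 3] construct, for each sample size, an algorithm whose coverage is almost zero with probability $\alpha-o(1)$. That algorithm computes a modular sum of the data, which they picture as a clock. We borrow the clock from [4] and the use of opposite rankings from [3]. Our task differs in that the algorithm is given and only the distribution can be chosen. Gasparin [9] gives a recent account of the factor two through p\*-values.

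**Stability and model selection.** Liang and Barber [7] and Amann et al. [8] prove PAC guarantees for stable algorithms. Our upper bound resamples a block of points, in the spirit of [7], but assumes no stability of the selection. Yang and Kuchibhotla [10] bound the cost of selecting one of finitely many pretrained scores on the calibration set, and Liang et al. [11] correct for that selection. Letting the Jackknife+ folds compare points with different scores has a cost that, unlike the one in [10], does not vanish with $N$.

**Nearest-neighbour statistics.** For discrete inputs, the estimator of [6] is essentially that of Ross [12]. Our limit theorem uses the standard localization technique for such statistics [13, 14]. What we need in addition is their joint law under relative shifts of two samples.

### 1.3 Definitions

The predictor is fixed, and an observation is $Z=(X,s)$, where $s>0$ is the absolute residual. Any law $P$ of $Z$ arises from the response $\pm s$, with a fair sign, and the predictor $0$. The calibration set $\mathcal C=(Z_1,\dots,Z_N)$ and the test point are i.i.d. from $P$. Fold $i$ is the sample $\mathcal C_{-i}$ without $Z_i$. Given kernels $K_1,\dots,K_M$ and a sample $S$, the rescaled score is

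$$f_{m,S}(x,s)=s\,\frac{\sum_{j\in S}K_m(x,X_j)}{\sum_{j\in S}K_m(x,X_j)s_j}.$$

Fold $i$ selects a kernel $\hat m_i$. A test point $z$ *beats* $i$ if $f_{\hat m_i,\mathcal C_{-i}}(z)>f_{\hat m_i,\mathcal C_{-i}}(Z_i)$. The interval of [5] misses $z$ exactly when

$$1+\#\{i:z\text{ does not beat }i\}\le\alpha(N+1).\tag{1}$$

Let $L_N$ be the probability of a miss given $\mathcal C$. The guarantee of [5] is $\mathbb EL_N\le2\alpha$.

The *tuned method* [5, Algorithm S.2] uses $K_m(x,x')=e^{-\omega_m|x-x'|^2/2}$ for a grid $0<\omega_1<\dots<\omega_M$, and

$$\hat m_i=\arg\min_m\ \widehat{\rm MI}\Big(\big(X_j,\ f_{m,\mathcal C_{-i,-j}}(Z_j)\big)_{j\ne i}\Big),$$

with ties going to the smallest index. The estimator is described in [5] as being of Kozachenko–Leonenko type. We use the standard one, due to Kraskov, Stögbauer and Grassberger [6]. For $n$ pairs it is

$$\widehat{\rm MI}=\psi(k)+\psi(n)-\frac1n\sum_j\big[\psi(n_j+1)+\psi(n'_j+1)\big].$$

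Here $\psi$ is the digamma function. If $\varepsilon_j$ is the max-norm distance from pair $j$ to its $k$-th neighbour, then $n_j$ and $n_j'$ count the other pairs strictly within $\varepsilon_j$ of it in the first and second coordinate.

Throughout, $\alpha\in(0,1/2)$, $k\ge1$ and the grid are arbitrary and fixed. In our examples $X$ takes finitely many real values, called *sites*, and the law of $s$ at each site has a bounded density with compact support.

## 2 Calibration-Conditional Coverage and Kernel Selection

We first bound the damage that any selection rule can do. Let $\hat\pi_m$ be the fraction of folds that select kernel $m$.

**Theorem 1 (A posteriori bound).** *Let $K_1,\dots,K_M$ be any strictly positive kernels on any input space, and let $\hat m_1,\dots,\hat m_N$ be any functions of $\mathcal C$. For every $P$ and $N\ge2$,*

$$\mathbb E\Big(L_N-\sum_{m=1}^M\min(\alpha,\hat\pi_m)\Big)_+\le CMN^{-1/20}\sqrt{\log N},$$

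*where $C$ is an absolute constant.*

Thus $L_N\le M\alpha+o_P(1)$ uniformly in $P$. If all folds use the same kernel, then $L_N\le\alpha+o_P(1)$, even when that kernel was chosen using the whole calibration set. The factor $M$ resembles a crude union bound, but the tuned method attains it. All proofs are in the supplementary material.

## 3 Theoretical Results: Lower Bounds for Mutual-Information Tuning

### 3.1 Mutual Information as Score Overlap

Suppose that every $\varepsilon_j$ is smaller than the distance between any two sites. Then $n_j+1$ is the number of points at the site of $j$. Almost surely $n_j'+1=k+\nu_j$, where $\nu_j$ counts the points at other sites whose scores are within $\varepsilon_j$ of the score of $j$. Minimizing $\widehat{\rm MI}$ over $m$ is then equivalent to maximizing the *overlap*

$$G=\sum_j\big[\psi(k+\nu_j)-\psi(k)\big]\ge0.\tag{2}$$

The overlap does not register the order of sites whose scores are well separated, whereas coverage depends on that order. Our examples exploit this with two kinds of sites. Two *clock sites* are the only ones that can overlap, so they decide the bandwidth. The *target sites* have high scores, in an order that depends on the bandwidth, and they are where coverage fails.

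### 3.2 Distributions That Depend on the Calibration Size

If the residuals at one clock site form a fine comb and those at the other form a spike, the tuning step computes a modular sum.

**Theorem 2 (Worst-case distributions).** *Consider the tuned method with $M\ge2$.*

*(a) For every $\beta\in(0,2\alpha)$ there are distributions $P_N$ with $\mathbb P(L_N\ge\beta)\to1$.*

*(b) For every $J\in\{2,\dots,M\}$ and $0<\beta<\min(1,J\alpha)$ there are distributions $P_N$ with $\liminf_N\mathbb P(L_N\ge\beta)\ge1/J$.*

*Both statements also hold if fold $i$ minimizes the exact mutual information between $X$ and $f_{m,\mathcal C_{-i}}(Z)$ for a fresh $Z\sim P_N$.*

For instance, with $\alpha=0.05$ and twenty bandwidths, about one calibration set in twenty can give coverage below $1\%$. This is the failure probability that [4] obtains with a freely chosen algorithm.

### 3.3 Fixed Distributions

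No fine structure is needed in the distribution, because the gaps between the sampled residuals can act as a random comb.

**Theorem 3 (Fixed distributions).** *Consider the tuned method with $M\ge2$, and let $\eta>0$.*

*(a) For every $\beta\in(0,2\alpha)$ there is a distribution $P$ with $\liminf_N\mathbb P(L_N\ge\beta)\ge1-\eta$.*

*(b) For every $J\in\{2,\dots,M\}$ and $0<\beta<\min(1,J\alpha)$ there is a distribution $P$ with $\liminf_N\mathbb P(L_N\ge\beta)\ge J^{-J}-\eta$.*

Together with Theorem 1 and the marginal guarantee of [5], this identifies both worst cases.

**Corollary 4 (Exact asymptotic guarantees).** *For the tuned method with $M\ge2$,*

$$\sup_P\ \liminf_N\ \mathbb EL_N=2\alpha,\qquad\inf\{\beta:\mathbb P(L_N>\beta)\to0\text{ for every }P\}=\min(1,M\alpha).$$

*The second value is unchanged if convergence is required to be uniform in $P$.*

## 4 Limitations and Risks

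**Scope of the examples.** The examples are asymptotic and designed to be unfavourable. We do not prove Theorem 3 for inputs with a density or for other estimators of mutual information. The main experiments of [5] use an untuned nearest-neighbour kernel, which our results do not address.

**Choice of grid.** We fix the grid before choosing the distribution. In [5] it is computed from the smallest and largest distances among sampled pairs of distinct training inputs. In Theorem 3 the extreme distances between sites do not depend on the grid values. That theorem therefore also covers this recipe whenever the sampled pairs attain both extremes. Theorem 2 requires a grid fixed in advance.

**Rates and probabilities.** We have not optimized the rate in Theorem 1. For $J\alpha\le1$ and $\beta\uparrow J\alpha$, Markov's inequality shows that the probability in Theorem 2(b) is within a factor two of optimal. The probability in Theorem 3(b) is very small for large $J$, and we do not know its best value.

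**Risks.** A coverage study on one dataset cannot exclude these failures on another. The frequencies $\hat\pi_m$ come at no extra cost and are worth reporting, since for large $N$ substantial undercoverage requires the folds to disagree.

## 5 Conclusions

Tuning inside each fold preserves the exchangeability behind the $1-2\alpha$ guarantee. With the mutual-information criterion, it also makes that guarantee sharp and raises the PAC miscoverage level to $\min(1,M\alpha)$. An asymptotic PAC guarantee at level $\alpha$ can be recovered by running the method at level $\alpha/M$, and at no larger level. It can also be recovered by tuning once, at the price of giving up the finite-sample exchangeability argument.

---

# Supplementary Material

We write "w.h.p." for "with probability tending to one".

## S.1 From Bandwidth Choices to Miscoverage

Both constructions have target sites labelled $t=1,\dots,R$, each of mass $\beta/R$, two clock sites, and possibly auxiliary sites of total mass at most $\zeta$. W.h.p., every score $f_{m,\mathcal C_{-i}}$ places all targets above both clocks and ranks the target sites in a deterministic order $\prec_m$.

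Say that the folds *follow* a pattern $(m_1,\dots,m_R)$ if, with at most $\zeta N$ exceptions in total, a fold that deletes a point at target $t$ selects $m_t$. In that case a test point at target $u$ fails to beat at most

$$N\Big(\frac\beta R\,\#\{t:u\preceq_{m_t}t\}+2\zeta+o(1)\Big)$$

calibration points. By (1), every target is missed, and hence $L_N\ge\beta$ for large $N$, provided that

$$\frac\beta R\max_u\#\{t:u\preceq_{m_t}t\}+2\zeta<\alpha.\tag{3}$$

We use two layouts. In both, $\zeta>0$ is chosen small enough after $R$.

**Layout (a).** Take $J=2$, with $\prec_1$ the natural order and $\prec_2$ its reverse. The count in (3) is

$$1+\#\{t>u:m_t=1\}+\#\{t<u:m_t=2\}.$$

For an alternating pattern it is at most $(R+3)/2$. For a uniformly random pattern in $\{1,2\}^R$, Hoeffding's inequality bounds it by $R/2+R^{2/3}$ for all $u$, with probability tending to one as $R\to\infty$. In either case (3) holds if $\beta<2\alpha$ and $R$ is large.

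**Layout (b).** Take $R=J$, with target $t$ lowest in $\prec_t$. For the pattern $m_t=t$ the count is $1$, so (3) holds if $\beta<J\alpha$.

## S.2 Proof of Theorem 2

### S.2.1 The distribution

Let $\xi$ take the target values $1,\dots,R$ with probability $\beta/R$ each, and the clock values $-1,0$ with probability $(1-\beta)/2$ each. Put $r=2$ on targets and $r=1$ on clocks. With $\delta=N^{-10}$, set

$$X=\delta\xi,\qquad s=r\,e^{\delta^2\tau},$$

where $\tau$ is defined below and is bounded uniformly in $N$. Let

$$\kappa=\frac{\operatorname{Cov}(\xi,r)}{\mathbb Er}>0,\qquad h=\frac2{\mathbb Er}-1=\frac{1-\beta}{1+\beta}>0.$$

*Targets.* Choose constants $\tau_t$ so that, for every $m\le M$, the numbers $\tau_t-\omega_m\kappa t$ are distinct, and so that for $m\le J$ their order is the $\prec_m$ required by the layout.

- For (a), take $\tau_t=\kappa t(\omega_1+\omega_2)/2$.
- For (b), take $\tau_{t+1}-\tau_t=\kappa(\omega_t+\omega_{t+1})/2$. Then $\tau_t-\omega_m\kappa t$ has its unique minimum at $t=m$, and a small perturbation removes any ties.

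At target $t$, let $\tau$ be uniform on $[\tau_t,\tau_t+w]$, where $w$ is a quarter of the smallest gap occurring for any $m$.

*Spike.* At $\xi=-1$, let $\tau$ be uniform on $[0,N^{-7/6}]$.

*Comb.* At $\xi=0$, let $\tau$ be uniform on the union of the teeth

$$\omega_m\Big(\kappa+\frac hN\big(\phi+[l,l+1]\big)\Big),\qquad m\le J,\quad l\equiv-m\ (\mathrm{mod}\ J),\quad|l|\le N^{2/3}.$$

The offset $\phi\in[0,J)$ is chosen at the end. The teeth have total length of order $N^{-1/3}$. Those with different $m$ cluster around the distinct points $\omega_m\kappa$.

### S.2.2 Expanding the scores

For a sample $S$, let a bar denote the ordinary mean and $\langle\cdot\rangle_S$ the mean weighted by $r$. Put $\kappa_S=\langle\xi\rangle_S-\bar\xi_S$ and $\kappa'_S=\langle\xi^2\rangle_S-\overline{\xi^2}_S$. Expanding the exponentials gives, uniformly in $S$,

$$\log f_{m,S}(Z)=\log\frac r{\bar r_S}+\delta^2\Big(\tau-\langle\tau\rangle_S-\omega_m\xi\kappa_S+\frac{\omega_m}2\kappa'_S\Big)+O(\delta^4).\tag{4}$$

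Condition on the sites of all calibration points. Assume that the site frequencies are within $N^{-2/5}$ of their means, which holds w.h.p. By (4), the scores are ordered as S.1 requires. Also $\varepsilon_j=O(\delta^2)<\delta$, so (2) applies. By the choice of $w$, no target point overlaps with another site.

Fix a fold $S=\mathcal C_{-i}$ that deletes a point at target $t$. For a clock point $j$, the mean $\bar r_{S\setminus j}$ does not depend on $j$, and

$$\tau_j-\langle\tau\rangle_{S\setminus j}=\varrho\,(\tau_j-\langle\tau\rangle_S),\qquad\varrho=\frac{\sum_Sr}{\sum_Sr-1}.$$

After a common increasing affine map, and up to errors $O(\delta^2)$, the scores used for tuning are therefore $\tau_j$ on the comb and $\tau_j+\theta_m$ on the spike. Here

$$\theta_m=\frac{\omega_m}\varrho\Big(\kappa_{S\setminus j}+\frac{\kappa'_{S\setminus j}-\kappa'_{S\setminus j'}}2\Big)$$

for any spike point $j$ and comb point $j'$. It depends only on the site counts.

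The quantities $\kappa_S$ and $\kappa'_S$ are smooth functions of the site frequencies. One deletion changes each by a site-dependent constant times $1/N$, plus $O(N^{-7/5})$. Differentiating $\kappa_S$ shows that a deletion at target $t$ changes it by $-(ht+\text{const})/N+O(N^{-7/5})$. Moreover $1/\varrho=1-1/(N\mathbb Er)+O(N^{-7/5})$. Hence

$$\theta_m=\omega_m\Big(\kappa+\frac hN\big(V-t+O(N^{-2/5})\big)\Big),\qquad V=\frac{N(\kappa_{\mathcal C}-\kappa)}h+v_0,\tag{5}$$

where the constant $v_0$ does not depend on $m$, $t$ or $\phi$. Note that $|V|=O(N^{3/5})=o(N^{2/3})$.

### S.2.3 Reading the clock

Suppose that, for some integer $l_0$,

$$V-\phi\in\big[l_0+1/\log N,\ l_0+1-1/\log N\big].\tag{6}$$

By (5), the shifted spike lies inside a tooth for the unique $m\le J$ with $m\equiv t-l_0\pmod J$. For every other $m\le M$, its distance from all teeth is at least of order $1/(N\log N)$.

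Given the sites, the $\tau_j$ are independent. Comb points have intensity of order $N^{4/3}$ on the teeth, and spike points have intensity of order $N^{13/6}$. W.h.p., every clock point has $k$ neighbours from its own site within $N^{-5/4}$. So $G=0$ for each bandwidth whose spike misses the teeth.

For the remaining bandwidth, the expected number of comb points in the spike is of order $N^{1/6}$, so w.h.p. there is one. Take the one of smallest index. W.h.p. it has no other comb point within $N^{-3/2}$, and has a spike point within $N^{-2}$. So $G>0$.

These probabilities are uniform over the folds. By Markov's inequality, under (6) the folds follow the pattern $m_t\equiv t-l_0\pmod J$ w.h.p.

The law of $V$ does not depend on $\phi$. If $\phi$ is drawn uniformly from $[0,J)$, then $V-\phi$ is uniform modulo $J$. Hence some deterministic $\phi$ gives (6) probability $1-o(1)$. For $J=2$ the pattern alternates, which proves (a). Likewise, some $\phi$ gives (6) with $l_0\equiv0$ probability at least $1/J-o(1)$. The pattern is then $m_t=t$, which proves (b).

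For the exact mutual information there is no second deletion, and (5) holds with another constant $v_0$. The mutual information equals the entropy of $X$ when the score supports of the sites are disjoint. It is strictly smaller when the spike lies inside a tooth. The same pattern is therefore selected. ∎

## S.3 Overlap of Shifted Poisson Processes

For finite sets $A,B\subset\mathbb R$, let $G(A,B)$ be the overlap (2) of two sites with these scores. A point with fewer than $k$ neighbours in its own set contributes zero.

**Lemma S.1.** *There is a continuous even function $\Gamma$, depending only on $k$, with $\Gamma(0)>0$ and $\Gamma(\Delta)\to\Gamma(\infty)=0$ as $\Delta\to\infty$, for which the following holds.*

*Let $A,B$ be independent unit-rate Poisson processes on $\mathbb R$, and let $\ell\to\infty$. For $v$ in a fixed finite set, let $\Phi_v$ on $[0,\ell]$ and $\chi_v$ on $[-\ell,2\ell]$ be deterministic smooth increasing maps, depending on $\ell$, with*

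$$\Phi_v(0)=o(\ell),\qquad\sup|\Phi_v'-1|+\sup|\chi_v''/\chi_v'|=O(1/\ell).$$

*Assume that $|\Phi_v-\Phi_{v'}|$ converges uniformly to a constant $\Delta_{vv'}\in[0,\infty]$. Put*

$$G_v=G\big(\chi_v(A\cap[-\ell,2\ell]),\ \chi_v\circ\Phi_v(B\cap[0,\ell])\big).$$

*Then there is a random variable $H_\ell$, the same for all $v$, such that $H_\ell/\ell\to2\log2$ in probability and $((G_v-H_\ell)/\sqrt\ell)_v$ converges in law to a centred Gaussian vector with covariances $\Gamma(\Delta_{vv'})$.*

The proof has four parts:

- We write $G_v$ as the integral of a local functional.
- We remove the parts that depend on only one process.
- We prove a central limit theorem for the remainder.
- We show that the remainder has positive limiting variance.

### S.3.1 Localization

Let $g(A,B)$ be the sum of the terms of (2) over the points in $[0,1)$, computed in the infinite configurations. Let $g^T$ be the same sum computed from the points in $[-T,T]$. Each term is at most $\nu_j$, and neighbour distances have exponential tails. So $g$ has all moments, and

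$$\|g-g^T\|_4\le Ce^{-cT}.\tag{7}$$

This remains true, uniformly, when the two rates vary in $[1/2,2]$. We claim that

$$G_v=\int_0^\ell g(A-\Phi_v(y),B-y)\,dy+O_P(\log^8\ell).\tag{8}$$

W.h.p., every interval of length $\log^2\ell$ in $[-2\ell,3\ell]$ contains between $k+1$ and $2\log^2\ell$ points of each process. Each term is then $O(\log^2\ell)$ and depends only on points within $O(\log^2\ell)$.

The integrand evaluates these terms with $\chi_v$ replaced by an affine map and $\Phi_v$ by a translation. After normalizing by $\chi_v'$, this changes the relevant distances by $O(\log^4\ell/\ell)$. A term can change only if two distances from its point to nearby points of $A\cup\Phi_v(B)$ agree to that precision. This process is Poisson with bounded intensity, so the expected number of such triples is $O(\log^6\ell)$.

Each point away from the ends of $\Phi_v([0,\ell])$ is counted for a set of $y$ of measure $1+O(1/\ell)$. There are $O(\log^2\ell)$ points near the ends, and points of $A$ further outside contribute zero. This proves (8).

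### S.3.2 Removing the common part

Write the Hoeffding decomposition

$$g=g_0+g_1(A)+g_2(B)+g_{12}(A,B).$$

Here $g_0=\mathbb Eg$, the terms $g_1,g_2$ are centred, and $g_{12}$ has conditional mean zero given either process. Each component inherits (7) from $g$. In particular, the translates of $g_1$ and $g_2$ have exponentially decaying covariances. Define

$$H_\ell=\int_0^\ell\big(g_0+g_1(A-y)+g_2(B-y)\big)\,dy.$$

Then $H_\ell/\ell\to g_0$, and (9) below gives $g_0=2\log2$.

A change of variables turns $\int_0^\ell g_1(A-\Phi_v(y))\,dy$ into $\int_{\Phi_v(0)}^{\Phi_v(\ell)}g_1(A-x)\,dx+O_P(1)$. The endpoints differ from $0$ and $\ell$ by $o(\ell)$, so moving them costs $o_P(\sqrt\ell)$. Thus

$$G_v-H_\ell=U_v+o_P(\sqrt\ell),\qquad U_v=\int_0^\ell g_{12}(A-\Phi_v(y),B-y)\,dy.$$

### S.3.3 The Gaussian limit

Let $\rho(x,y)=\mathbb E[g_{12}(A-x,B-y)\,g_{12}(A,B)]$. This function is continuous, because translations act continuously on $L^2$.

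Its analogue for $g^T$ vanishes if $|x|>2T$. Indeed, given $B$, the two factors are then independent and centred. The same holds if $|y|>2T$. By (7), $|\rho(x,y)|\le Ce^{-c\max(|x|,|y|)}$. Dominated convergence now gives

$$\frac{\operatorname{Cov}(U_v,U_{v'})}\ell\to\Gamma(\Delta_{vv'}),\qquad\Gamma(\Delta)=\int\rho(y+\Delta,y)\,dy.$$

It also shows that $\Gamma$ is continuous and vanishes at infinity. It is even because $\rho(-x,-y)=\rho(x,y)$.

Now truncate at $T=\log^2\ell$, which has negligible cost, and cut each integral into unit pieces. Any linear combination of the $U_v$ becomes a sum of $O(\ell)$ centred variables with bounded third moments. Joining two pieces when they use overlapping parts of $A$ or of $B$ gives a dependency graph of degree $O(\log^2\ell)$.

We use [15, Theorem 2.7]: a unit-variance sum of $n$ centred variables, with third absolute moments at most $\theta^3$ and a dependency graph of degree $D$, is within $O(D^{10}n\theta^3)$ of the standard normal law in Kolmogorov distance. This bound tends to zero for every combination with positive limiting variance. The other combinations, divided by $\sqrt\ell$, tend to zero in $L^2$. The Cramér–Wold device gives joint convergence.

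### S.3.4 Positive variance

Give $A$ and $B$ rates $\lambda$ and $\mu$. The $k$-th $A$-neighbour of a typical point of $A$ is its $(k+\nu)$-th neighbour in $A\cup B$. The count $\nu$ depends only on the independent colouring of the union, and is independent of the positions.

At rate $\lambda$, the logarithm of the distance to the $n$-th neighbour has mean $\psi(n)-\log(2\lambda)$. Computing this mean in both processes gives $\mathbb E\psi(k+\nu)-\psi(k)=\log\frac{\lambda+\mu}\lambda$. Hence

$$\mathbb Eg=\lambda\log\frac{\lambda+\mu}\lambda+\mu\log\frac{\lambda+\mu}\mu,\qquad\partial_\lambda\partial_\mu\mathbb Eg\,\big|_{(1,1)}=\frac12.\tag{9}$$

Let $Q(A,B)=(|A\cap[0,1)|-1)(|B\cap[0,1)|-1)$. Differentiating the Poisson likelihood at unit rates gives

$$\begin{aligned}\partial_\lambda\partial_\mu\mathbb Eg^T&=\mathbb E\big[g^T\,(|A\cap[-T,T]|-2T)(|B\cap[-T,T]|-2T)\big]\\&=\iint\mathbb E\big[g^T\,Q(A-x,B-y)\big]\,dx\,dy.\end{aligned}$$

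The second equality holds because points outside $[-T,T]$ add only independent centred terms.

By (7) and the likelihood formula at nearby rates, the first and mixed derivatives of $\mathbb E(g^{T+1}-g^T)$ are $O(Te^{-cT})$ uniformly near $(1,1)$. The integrand above is bounded by $Ce^{-c\max(|x|,|y|)}$ uniformly in $T$. We may therefore let $T\to\infty$. Since translates of $Q$ are orthogonal to $g_0,g_1,g_2$, we obtain

$$\iint e(x,y)\,dx\,dy=\frac12,\qquad e(x,y)=\mathbb E\big[g_{12}(A,B)\,Q(A-x,B-y)\big].$$

Choose $\Delta$ with $e_\Delta=\int e(y+\Delta,y)\,dy\ne0$. The variable $\int_0^\ell Q(A-y-\Delta,B-y)\,dy$ has variance $O(\ell)$. Its covariance with $\int_0^\ell g_{12}(A-y,B-y)\,dy$ is $(e_\Delta+o(1))\ell$. The Cauchy–Schwarz inequality gives $\Gamma(0)>0$. ∎

## S.4 Proof of Theorem 3

Fix a layout from S.1, with $\zeta<1-\beta$. We construct $P$ so that the folds follow an almost uniformly random pattern in $\{1,\dots,J\}^R$.

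### S.4.1 The distribution

Let $n_0=M(R+2)$. The targets are $1,\dots,R$, and the clocks are $a=0$ and $b=R+3n_0+3$. Call these $R+2$ sites *primary*.

The $n_0$ functions $K_m(x,\cdot)$, with $x$ primary, have different rates of decay at $+\infty$ and so are linearly independent. The determinant of

$$\mathbf K=\big(K_m(x,y_j)\big)_{(m,x),\,j\le n_0}$$

is therefore a nonzero analytic function of $(y_j)$. Choose auxiliary sites $y_j\in(R+3j,R+3j+1)$ at which it does not vanish. The extreme distances between sites are $1$ and $b$, whatever the grid values.

Give each auxiliary site mass $\zeta/n_0$ and each clock mass $p=(1-\beta-\zeta)/2$. Every primary site will have mean residual $1$, and $y_j$ will have mean residual $\mu_j$. Put

$$D_m(x)=\mathbb EK_m(x,X),\qquad\sigma_m(x)=\mathbb E[K_m(x,X)s]/D_m(x).$$

Because $\mathbf K$ is invertible, the values $\sigma_m(x)$ at primary sites are an invertible affine function of $(\mu_j)$, and they all equal $1$ when every $\mu_j=1$. We can thus prescribe any values close enough to $1$ while keeping $\mu_j>0$. We require:

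- at the targets, the $\sigma_m(t)$ are below $1$ and distinct for each $m$, and for $m\le J$ the numbers $1/\sigma_m(t)$ have the order $\prec_m$;
- $\sigma_m(a)$ and $\sigma_m(b)$ exceed $1$, and are equal exactly when $m\le J$.

*Auxiliary residuals.* At $y_j$, use an equal mixture of uniform laws on short intervals centred at $\mu_j\pm\rho_j$. For generic small $\rho_j$ and each $m$, the numbers $(\mu_j\pm\rho_j)/\sigma_m(y_j)$ differ from each other and from $1/\sigma_m(x)$ at all primary sites. Take the intervals short enough to keep this separation. These laws are now fixed.

The remaining parameters are a large $\Lambda\ge1$ and small $w,\gamma>0$.

*Target residuals.* These are uniform on $[1-w,1+w]$.

*Clock residuals.* Put $d=p\gamma/\Lambda$. Let $\log s$ have density $\Lambda/p$ on $[-d,2d]$ at $a$, and on $[0,d]$ at $b$. Call the points in these ranges *active*. Their conditional probabilities are $3\gamma$ and $\gamma$. Put the rest of the mass of $\log s$ uniformly on the intervals $\pm[3d,4d]$ at $a$ and $\pm[5d,6d]$ at $b$. For small $\gamma$, the two sides can be weighted to give mean residual $1$.

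All scores converge uniformly in probability to $s/\sigma_m(x)$, and $\max_j\varepsilon_j\to0$. So, for small $w$ and $\gamma$, the following hold w.h.p. The scores are ordered as S.1 requires, and (2) applies. The overlap is zero for $m>J$. For $m\le J$ it equals the overlap of the active points alone.

### S.4.2 The effect of one deletion

Use the coordinate $y=N\Lambda\log s$, and put $\ell=Np\gamma$. The active points then have unit intensity, on $[-\ell,2\ell]$ at $a$ and on $[0,\ell]$ at $b$.

Fix an integer $q$, and consider the folds $i\le q$ that delete a target point, with $m\le J$. For $x\in\{a,b\}$ let

$$D_x=\sum_{j\ne i}K_m(x,X_j),\qquad W_x=\sum_{j\ne i}K_m(x,X_j)s_j.$$

A point at $x$ with residual $s$ has tuning score $\varphi_x(s)=s(D_x-1)/(W_x-s)$. The active scores are therefore $\chi_{m,i}(y)=\varphi_a(e^{y/(N\Lambda)})$ at $a$, and $\chi_{m,i}\circ\Phi_{m,i}(y)$ at $b$. With $\varrho=(D_a-1)/(D_b-1)$, solving $\varphi_a(s')=\varphi_b(s)$ gives

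$$\Phi_{m,i}(y)=y+N\Lambda\log\frac{W_a}{\varrho W_b}-N\Lambda\log\Big(1+\frac{(1-\varrho)e^{y/(N\Lambda)}}{\varrho W_b}\Big).\tag{10}$$

W.h.p. all four sums are of order $N$, so $\Phi_{m,i}'-1$ and $\chi_{m,i}''/\chi_{m,i}'$ are $O(1/N)$. The last term of (10) is $O_P(1)$, and it differs between folds by $o_P(1)$ uniformly in $y$.

Since $\sigma_m(a)=\sigma_m(b)$, the logarithm in the middle term has population value zero. Its influence function is

$$u_m(x,s)=\Big(\frac s{\sigma_m(a)}-1\Big)\Big(\frac{K_m(a,x)}{D_m(a)}-\frac{K_m(b,x)}{D_m(b)}\Big),\qquad\mathbb Eu_m(Z)=0.$$

Taylor expansion gives, uniformly in $y$,

$$\Phi_{m,i}(y)-y=\Lambda\sum_{j=1}^Nu_m(Z_j)+O_P(1),\tag{11}$$

$$\Phi_{m,i}(y)-\Phi_{m,i'}(y)=\Lambda\big(u_m(Z_{i'})-u_m(Z_i)\big)+o_P(1).\tag{12}$$

By (11), $\Phi_{m,i}(0)=O_P(\sqrt N)$.

For $m\ne m'$, the coefficient of $s$ in $u_m-u_{m'}$ is a nontrivial combination of four kernel functions. It is nonzero at some auxiliary site, because $\mathbf K$ is invertible. So $u_m(Z)-u_{m'}(Z)$ has positive variance. By (11) and the central limit theorem, $\inf_y|\Phi_{m,i}-\Phi_{m',i'}|\to\infty$ in probability.

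The maps thus satisfy the hypotheses of Lemma S.1 in probability. It remains to deal with their dependence on the active points.

### S.4.3 Decoupling

All these maps are functions of

$$F=(Z_1,\dots,Z_q,X_1,\dots,X_N),\qquad W=\Big(\sum_{j=1}^NK_m(x,X_j)s_j\Big)_{m\le J,\ x\in\{a,b\}}.$$

We claim that the joint law of $(F,W)$ and the active points is within $O(\sqrt\gamma)+o(1)$, in total variation, of the law in which the active points are unit-rate Poisson processes independent of each other and of $(F,W)$. The implied constant does not depend on $\gamma$ or $N$.

With probability at least $1-4q\gamma$, none of the first $q$ points is active. It therefore suffices to treat the active points with index above $q$.

Let $\widetilde W$ be $W$ with the clock residuals of index above $q$ replaced by their mean $1$. Then $\mathbb E|W-\widetilde W|=O(d\sqrt N)$, and $\widetilde W$ is independent of the active points given $F$. As $\mathbf K$ is invertible, the difference $W-\widetilde W$ can be reproduced by shifting the residual totals at the auxiliary sites by $O(|W-\widetilde W|)$.

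Given $F$ and the primary residuals, these totals are independent. W.h.p. each is, up to a constant, a sum of order $N$ i.i.d. bounded variables with a density. Such sums are asymptotically Gaussian in total variation [16], here with variance of order $N$. Replacing $W$ by $\widetilde W$ in the joint law therefore costs $O(d)+o(1)$.

Given $F$, the active points are independent and uniform on their intervals. Their numbers are independent binomials with success probabilities $3\gamma$ and $\gamma$. A binomial law is within its success probability of the Poisson law with the same mean [17].

The clock counts differ from $Np$ by $O(\sqrt N)$ in mean absolute value. Changing the Poisson means to $3\ell$ and $\ell$ then costs $O(\gamma\sqrt N/\sqrt\ell)=O(\sqrt\gamma)$. The active points are now independent of $(F,\widetilde W)$. Restoring $W$ in that marginal costs another $O(d)+o(1)$. Since $d\le\gamma$, the claim follows.

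### S.4.4 The selected pattern

Under the decoupled law, apply Lemma S.1 conditionally on $(F,W)$, along subsequences on which its hypotheses hold almost surely. Jointly with $Z_1,\dots,Z_q$, the centred and normalized overlaps converge in law to

$$\big(\mathcal G_m(\Lambda u_m(Z_i))\big)_{m,i}.$$

Here $\mathcal G_1,\dots,\mathcal G_J$ are independent centred stationary Gaussian processes with covariance $\Gamma$, independent of the $Z_i$.

The overlaps for $m\le J$ are positive w.h.p., so no $m>J$ is selected. Since $\Gamma(0)>0$, the limiting maximum over $m$ is almost surely unique. The selections therefore converge jointly to $\arg\max_m\mathcal G_m(\Lambda u_m(Z_i))$.

As $w\to0$, continuity of $\Gamma$ makes these converge in law to $m_{X_i}$, where

$$m_t=\arg\max_m\ \mathcal G_m(\Lambda u_m(t,1)).$$

The targets lie between $a$ and $b$, so $K_m(a,t)$ decreases and $K_m(b,t)$ increases with $t$. Also $\sigma_m(a)\ne1$. Thus $u_m(t,1)$ is strictly monotone in $t$. As $\Gamma$ vanishes at infinity, $(m_1,\dots,m_R)$ tends to the uniform law on $\{1,\dots,J\}^R$ when $\Lambda\to\infty$.

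Let $\mathcal S$ be the set of patterns satisfying (3). For any $q$, we can choose $\Lambda$, then $w$, then $\gamma$, so that the following holds under the true law for all large $N$. With probability at least $|\mathcal S|/J^R-\eta/3$, the target folds among the first $q$ all agree with one pattern in $\mathcal S$.

The pairs $(X_i,\hat m_i)$ are exchangeable and range over a finite set that does not depend on $q,\Lambda,w,\gamma$. The empirical law of the first $q$ is therefore within $O(q^{-1/2})$ of that of all $N$, in expected total variation. Choose $q$ first, so large that this distance exceeds $\zeta$ with probability at most $\eta/3$. Then S.1 gives

$$\liminf_N\mathbb P(L_N\ge\beta)\ge|\mathcal S|/J^R-2\eta/3.$$

In layout (a), $|\mathcal S|/2^R\ge1-\eta/3$ for large $R$. In layout (b), $|\mathcal S|/J^R\ge J^{-J}$. No parameter depends on $N$. ∎

## S.5 Selection-Agnostic Upper Bound: Proof of Theorem 1

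### S.5.1 Comparisons under one kernel are stable

Fix $m$ and two points $z,z'$. Draw two i.i.d. samples of size $n=N-1$, and form $S$ by choosing between them coordinatewise with independent fair signs. The four kernel sums in $f_{m,S}(z)$ and $f_{m,S}(z')$ are affine in the signs. After clearing denominators, the event $f_{m,S}(z')\ge f_{m,S}(z)$ is a polynomial threshold function of degree two.

For such a function, the expected number of coordinates whose flip changes its value is at most $Cn^{3/4}$ [18]. By symmetry, resampling one point of $S$ changes the comparison with probability at most $CN^{-1/4}$, for a new absolute constant $C$.

### S.5.2 Missed points lie in an orthant

Let $I$ be a uniformly random set of $q$ calibration indices, independent of the data. Let $S$ consist of the points outside $I$ and $q-1$ fresh points, and let $Z$ be the test point. For $\epsilon>0$, define two exceptional events.

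- $E_1$: for some $m$ and $i\in I$, the comparison of $Z$ with $Z_i$ differs between $f_{m,S}$ and $f_{m,\mathcal C_{-i}}$. The two samples differ by $q-1$ resamplings, so $\mathbb P(E_1)\le CMq^2N^{-1/4}$.
- $E_2$: for some $m$, the fraction of indices that select $m$ and are not beaten by $Z$ is larger in $I$ than in $\{1,\dots,N\}$ by more than $\epsilon$. Hoeffding's inequality for sampling without replacement gives $\mathbb P(E_2)\le Me^{-2q\epsilon^2}$.

If $Z$ is missed, that fraction in $\{1,\dots,N\}$ is at most $b_m=\min(\alpha,\hat\pi_m)$, by (1). Outside $E_1\cup E_2$, a missed point therefore lies in $O=\bigcap_mO_m$, where

$$O_m=\big\{z:\ \#\{i\in I:\hat m_i=m,\ f_{m,S}(Z_i)\ge f_{m,S}(z)\}\le q(b_m+\epsilon)\big\}.$$

The set $O_m$ is an upper level set of $f_{m,S}$. It contains at most $q(b_m+\epsilon)$ of the points $Z_i$ with $i\in I$ and $\hat m_i=m$, as one sees by applying its definition to the lowest-scoring such point in it. So $O$ contains at most a fraction $\sum_mb_m+M\epsilon$ of the points $(Z_i)_{i\in I}$.

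### S.5.3 From the subsample to the test point

Given $I$ and $S$, the points $(Z_i)_{i\in I}$ are i.i.d. from $P$. The set $O$ is the preimage of an upper orthant under the map $(f_{m,S})_{m\le M}$, which is fixed by this conditioning. Upper orthants have VC dimension $M$. The largest gap $\Xi$ between empirical and true probabilities over their preimages thus satisfies $\mathbb E\,\Xi\le C\sqrt{M/q}$ [19, Theorem 8.3.23].

Since $Z$ is independent of $(\mathcal C,I,S)$,

$$L_N\le\sum_mb_m+M\epsilon+\Xi+\mathbb P(E_1\cup E_2\mid\mathcal C,I,S).$$

Subtract $\sum_mb_m$, take positive parts and expectations, and set $q=\lceil N^{1/10}\rceil$ and $\epsilon=\sqrt{(\log N)/q}$. ∎
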